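# Density Cluster Estimation with the OPTICS Reachability Plot

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the valleys of the OPTICS reachability plot estimate, given $n$ i.i.d. samples from a continuous density $f$ on $\mathbb R^d$, $d\ge2$. The result covers every setting $\text{minPts}=o(n)$, including the constant values used in practice. Wide valleys correspond bijectively to connected components of density level sets, and we identify their limiting widths. We then prove that the $\xi$-method, the standard rule for extracting clusters from the plot, is inconsistent. If $\{f>0\}$ is connected, each cluster it returns holds either a vanishing fraction of the sample or almost all of it. This is so for every such minPts and every fixed $\xi$. For constant minPts and densities without flat parts, it is so whenever $\xi\gg(\log n)/n$. Finally, we obtain an explicit limit curve for the plot of a unimodal density, for constant minPts in the plane and for large minPts in any dimension.

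## 1. Introduction

OPTICS (Ankerst et al., 1999) is a widely used hierarchical extension of DBSCAN (Ester et al., 1996). To our knowledge it has no large-sample theory, and it has not been known whether the clusters it returns converge to clusters of the underlying density. This paper answers that question.

OPTICS visits the sample in a greedy order, always moving to the point that is easiest to reach from those already visited. The costs of these moves, drawn in order, form the *reachability plot*. Clusters should appear as valleys. The *$\xi$-method* extracts them by looking for valleys whose walls exceed the interior by a relative margin $\xi$. Common defaults are $\text{minPts}=5$ and $\xi=0.05$.

A horizontal cut of the plot is close to a DBSCAN clustering, and consistency results exist for procedures of that kind (Chaudhuri et al., 2014; Wang et al., 2019). They require neighborhoods holding at least of order $\log n$ points. At the other extreme, OPTICS with $\text{minPts}=2$ is Prim's algorithm for single linkage. The large clusters of single linkage were studied by Hartigan (1981) and identified by Penrose (1995), which is the work closest to ours. The order in which Prim's algorithm visits a homogeneous graph is described by invasion percolation (Chayes et al., 1985; Corsini et al., 2025). None of these results concerns the $\xi$-method or covers constant $\text{minPts}\ge3$.

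Constant minPts presents two difficulties. First, nearest-neighbor density estimates do not concentrate, so connectivity is governed by a dependent percolation model. We prove that its phase transition is sharp on both sides, adapting the methods of Grimmett and Marstrand (1990) and Duminil-Copin et al. (2019a,b). Second, a positive fraction of each cluster consists of border points, which OPTICS could visit before it enters the cluster. We show that it rarely does. The same argument controls the shape of the valleys.

## 2. Overview

- Section 3 relates valleys to components of a graph on the core points (Lemma 1).
- Section 4 introduces the percolation model and some supporting facts.
- Section 5 matches wide valleys with density clusters and gives their widths (Theorem 1).
- Section 6 proves that the $\xi$-method is inconsistent (Theorem 2).
- Section 7 bounds the width of the left wall of a valley (Theorem 3) and derives the limit curve (Corollary 1).

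The longer proofs of supporting lemmas are in the appendix.

## 3. The connection to core graphs

Let $X=\{x_1,\dots,x_n\}$ be the sample and $k=\text{minPts}\ge2$. Balls are closed.

**Definition 1.** Let $r_k(x):=\min\{r:|X\cap B(x,r)|\ge k\}$. At radius $r$, a sample point is a *core* if $r_k(x)\le r$, and two cores are adjacent if they are within distance $r$. A *component* is a connected component $G$ of this graph, and $N(G)$ is the set of sample points within $r$ of $G$.

This is the graph through which Campello et al. (2015) and Jiang (2017, Lemma 2) describe DBSCAN.

**Definition 2 (OPTICS).** Put $o_1=x_1$ and $R_1=R_{n+1}=\infty$. Once $o_1,\dots,o_{i-1}$ are processed, the *reachability* of an unprocessed point $y$ is
$$\min_{j<i}\ \max\{r_k(o_j),\,|o_j-y|\}.$$
Let $o_i$ be the unprocessed point of least reachability, with ties going to the smallest sample index, and let $R_i$ be its reachability. Cutting the order before every $i$ with $R_i>r$ gives the *valleys* at radius $r$.

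Valleys are nested as $r$ grows. The next fact is essentially due to Ankerst et al. (1999).

**Lemma 1 (Valleys and components).** A valley is either a single non-core point, or it begins with a point of a component $G$ and consists of the points of $N(G)$ not processed earlier. In the second case it contains all of $G$.

*Proof.* We have $R_i>r$ exactly when no processed core has an unprocessed point within distance $r$. At such a time each component is either entirely processed or untouched. If $o_i$ is not a core, the condition holds again at time $i+1$. If $o_i$ lies in a component $G$, the unprocessed points of $N(G)$, and no others, are taken until the condition next holds. ∎

## 4. Percolation Setting

### 4.1 Setup

The following assumptions hold throughout.

**Assumption 1.** The sample is i.i.d. from a distribution $\mathcal F$ on $\mathbb R^d$, $d\ge2$, whose density $f$ is continuous and tends to zero at infinity.

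**Assumption 2.** Either $k$ is fixed, or $k\to\infty$ and $k/n\to0$.

Every sequence $k=o(n)$ has a subsequence of one of these two types. We write "w.h.p." for "with probability tending to one". With $v_d$ the volume of the unit ball, define
$$H_i:=\frac{n v_dR_i^d}{k},\qquad \rho(t):=\Big(\frac{kt}{nv_d}\Big)^{1/d}.$$
We call $H_i$ the *height* of the plot at $i$. Cores and valleys at height $t$ are those at radius $\rho=\rho(t)$.

A Poisson process of *level* $\lambda$ has intensity $k\lambda/v_d$ and is examined at radius $1$. Near $x$, in units of $\rho(t)$, the sample resembles a process of level $tf(x)$.

**Definition 3.** For fixed $k$, add the origin to a Poisson process of level $\lambda$. Let $\theta(\lambda)$ be the probability that the origin is within distance $1$ of an infinite component. For $k\to\infty$, put $\theta(\lambda):=1\{\lambda>1\}$. In both cases, $\lambda_*:=\inf\{\lambda:\theta(\lambda)>0\}$.

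A *cell* is a cube of a fixed grid whose diameter is half the radius in use. It is *full* if it contains at least $k$ points. The points of a full cell are cores, and touching full cells lie in the same component.

Adding points only enlarges the core graph, so $\theta$ is nondecreasing. For fixed $k$, comparison with the geometric graph on all points gives $\lambda_*>0$. Percolation of full cells gives $\lambda_*<\infty$ and $\theta(\lambda)\to1$ as $\lambda\to\infty$. By ergodicity, $\theta(\lambda)>0$ exactly when an infinite component exists almost surely.

### 4.2 Basic Supporting Facts

We use the Mecke formula, the Harris–FKG inequality and Russo's formula for Poisson processes (Last and Penrose, 2018), along with four standard facts.

**(F1)** For any $\gamma>0$, the sample can be coupled to lie w.h.p. between Poisson processes of intensities $(1\pm\gamma)nf$.

**(F2)** Let $k$ be fixed. The number of points, or cells, whose $O(\rho)$-neighborhood shows a given pattern has variance $O(n)$, by the Efron–Stein inequality. It therefore obeys a law of large numbers, with mean given by the local Poisson limit (see Penrose and Yukich, 2003).

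**(F3)** By Chebyshev's inequality, $\sum_q|X\cap q|^2=O(nk)$ w.h.p., where the sum is over cells. Hence, by Cauchy–Schwarz, any $\eta n/k$ cells hold $O(\sqrt\eta\,n)$ points.

**(F4)** Let $W$ be bounded, open and connected, let $K\subset W$ be compact, and let $\eta>0$. Consider site percolation with a fixed range of dependence on a sufficiently fine cubic lattice in $W$. If all marginals are close enough to one, any two given sites in $K$ are connected with probability at least $1-\eta$.

Fact (F4) reduces to the independent case by Liggett et al. (1997) and is then the Peierls argument. A path that stays away from $\partial W$ can be diverted around the closed $*$-clusters it meets, because their outer boundaries are connected (Deuschel and Pisztora, 1996). This fails only if such a cluster is macroscopic or encloses an endpoint.

We will often modify a configuration so as to make cells full.

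**Lemma 2 (Filling).** Let $\omega$ be a possibly marked Poisson process, and let $S$ be a part of a cell $q$ with intensity measure $\mu>0$. If $q$ has fewer than $k$ points, add one point drawn from the normalized intensity on $S$. The law of the result is at most $1+k/\mu$ times the law of $\omega$.

*Proof.* For $g\ge0$ and the added point $y$, the Mecke formula gives
$$\mathbb E\big[1\{\omega(q)<k\}\,g(\omega+y)\big]=\mu^{-1}\mathbb E\big[\omega(S)\,1\{\omega(q)\le k\}\,g(\omega)\big]\le \frac k\mu\,\mathbb Eg(\omega).$$
The case where nothing is added contributes at most $\mathbb Eg(\omega)$. ∎

To *fill* a set of cells is to apply this step $k$ times to each of them.

## 5. Consistency of Valleys

### 5.1 Regular Heights

**Definition 4.** A *$t$-cluster* is a connected component $C$ of the bounded open set $U_t:=\{tf>\lambda_*\}$. Its *width*, and the total width at height $t$, are
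$$w(C,t):=\int_C f\,\theta(tf),\qquad \bar w(t):=\int f\,\theta(tf).$$
A height $t$ is *regular* if:

1. For $\mathcal F$-almost every $x$, $tf(x)$ is neither $\lambda_*$ nor a discontinuity of $\theta$.
2. Any two distinct $t$-clusters lie in distinct $t'$-clusters for some $t'>t$.

All but countably many heights are regular. For the first condition, $\theta$ has countably many jumps and $f(x_1)$ has countably many atoms. If the second fails, then $t$ is the infimum of the heights at which some pair of rational points share a cluster.

Widths grow strictly:
$$w(C,t)<w(C',t')\quad\text{if }t<t'\text{ and }C\subset C'.\tag{1}$$
Indeed, $C'$ is an open neighborhood of the compact set $\overline C$, and $f\theta(t'f)>0$ on $C'\setminus\overline C$.

We say that $f$ has *no flat parts* if $f(x_1)$ has no atoms. In that case $\bar w$ is continuous.

### 5.2 Separation and Connectedness

Fix a regular height $t$. Call a sample point *$M$-large* if it is within $\rho$ of a component of diameter at least $M\rho$.

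**Lemma 3 (Large points).** Let $A$ be a Borel set and $\eta>0$. For all large $M$, w.h.p. at most $n\big(\int_Af\theta(tf)+\eta\big)$ points of $A$ are $M$-large. Also, for every $M$, w.h.p. each component with $|N(G)|\ge\eta n$ has diameter at least $M\rho$.

*Proof.* For fixed $k$, (F2) gives the limiting fraction $\int_Af\theta^M(tf)$, where $\theta^M$ is the probability that the added origin is $M$-large. We have $\theta^M\downarrow\theta$ as $M\to\infty$.

For $k\to\infty$, a point $x$ with $tf(x)<1$ is within $\rho$ of a core with probability $O(ke^{-c(x)k})$, by the Chernoff bound. Dominated convergence and regularity give the claim.

The last statement holds because all balls of radius $(M+1)\rho$ contain $o_P(n)$ points, uniformly. ∎

For a $t$-cluster $C$, let $G_C$ be a component maximizing $|N(G)\cap C|$. The next three lemmas are proved in Appendices A–C.

**Lemma 4 (Separation).** Let $t'>t$ and let $C'$ be a $t'$-cluster. W.h.p. every component $G$ at height $t$ for which $N(G)$ meets $U_t\cap C'$ has $N(G)\subset C'$.

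**Lemma 5 (Connectedness).** $|N(G_C)\cap C|\ge n\,w(C,t)-o_P(n)$.

Lemmas 3 and 5 imply that for any $\eta>0$ and all large $M$, w.h.p.
$$\text{at most }\eta n\text{ of the }M\text{-large points of }C\text{ lie outside }N(G_C).\tag{2}$$

**Lemma 6 (Early points).** Only $o_P(n)$ sample points of $C$ are processed before the first point of $G_C$.

### 5.3 Valley Widths

Let $V_C$ be the valley at height $t$ that contains $G_C$.

**Theorem 1.** Let $t$ be regular.

(a) For each $t$-cluster $C$, $|V_C|/n\to w(C,t)$ and $|V_C\setminus C|/n\to0$ in probability.

(b) For each $\eta>0$ there is a finite family of $t$-clusters such that w.h.p. every valley at height $t$ with at least $\eta n$ points is $V_C$ for exactly one $C$ in the family.

*Proof.* Lemmas 1, 5 and 6 give $|V_C\cap C|\ge nw(C,t)-o_P(n)$. Lemma 3 gives the matching upper bound.

Let $C^{t'}$ be the $t'$-cluster containing $C$. By Lemma 4, $V_C\subset C^{t'}$ w.h.p. for each $t'>t$. By regularity, $\bigcap_{t'>t}C^{t'}\subset C\cup\{tf=\lambda_*\}$, and so $\mathcal F(C^{t'}\setminus C)\to0$ as $t'\downarrow t$. This proves (a).

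For (b), choose finitely many clusters of total width at least $\bar w(t)-\eta/3$. By (a), their valleys are distinct w.h.p. These valleys, and any other valley with $\eta n$ points, consist of $M$-large points. For large $M$ there are at most $n(\bar w(t)+\eta/3)$ such points, which leaves no room for another valley of that size. ∎

In particular, nested clusters at regular heights have nested valleys w.h.p.

**Remark 1.** If $k\to\infty$, however slowly, $V_C$ and $X\cap C$ differ in $o_P(n)$ points. For fixed $k$ we have $\theta<1$, so a valley's width strictly underestimates the mass of its cluster.

## 6. Inconsistency of the $\xi$-Method

**Definition 5.** Let $0<\xi<1$. Position $i$ is *steep down* if $R_{i+1}\le(1-\xi)R_i$, and *steep up* if $R_i\le(1-\xi)R_{i+1}$.

A *down area* is an interval that starts and ends with steep down positions, on which $R$ is nonincreasing, and which has at most $k$ consecutive positions that are not steep down. An *up area* is defined in the same way, with steep up positions and $R$ nondecreasing.

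A *$\xi$-cluster* is an interval that starts in a down area $[a,a']$ and ends in a later up area $[b',b]$, where
$$\max_{a'<i<b'}R_i\le(1-\xi)\min\{R_a,R_{b+1}\}.$$

Ankerst et al. (1999) impose further conditions, such as maximality of the areas, a minimum size and a rule for the endpoints. These only shrink the set of clusters, so the following result applies to their definition too.

**Theorem 2.** Suppose that $\{f>0\}$ is connected and that one of the following holds:

(a) $\xi$ is fixed and $k=o(n)$ is arbitrary.

(b) $k$ is fixed, $f$ has no flat parts, and $n\xi/\log n\to\infty$.

Then for every $\eta>0$, w.h.p. no $\xi$-cluster has between $\eta n$ and $(1-\eta)n$ points.

For example, the method eventually misses both clusters of a mixture of two Gaussians, however well separated they are. The reason is that a $\xi$-cluster forces a valley almost to stop growing over a range of heights, and wide valleys do not stop. Part (b) needs a quantitative form of this, proved in Appendix D.

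**Lemma 7 (Steady growth).** Let $k$ be fixed and $n\xi/\log n\to\infty$. Let $u$ be regular and $C$ a $u$-cluster. W.h.p., for every $s\in[u,2u]$, the valley containing $V_C$ gains more than $2k+2$ points between heights $s$ and $(1+\xi)s$.

*Proof of Theorem 2.* By passing to subsequences, we may work under Assumption 2.

*Extreme heights.* As $t$ grows, the cluster containing a given point of $\{f>0\}$ exhausts that set, and its width tends to one. So there is a regular $t_1$ at which w.h.p. some valley has at least $(1-\eta/4)n$ points. At most $\eta n/4+1$ heights then exceed $t_1$.

If $H_i\le t_0$, the ball $B(o_i,2\rho(t_0))$ holds at least $k-1$ other points. By Markov's inequality, the expected number of such positions is at most $2^{d+1}t_0\|f\|_\infty n$. For small $t_0$ there are at most $\eta n/8$ of them, with probability as close to one as we wish.

*A stalled valley.* Each steep step changes the height by a factor of at least $e^{\xi}$. An area therefore has $O(k/\xi)=o(n)$ positions with heights in $[t_0,t_1]$. So two disjoint areas together have at most $3\eta n/8+o(n)$ positions.

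Suppose a $\xi$-cluster has between $\eta n$ and $(1-\eta)n$ points. Its interior $(a',b')$ then has at least $\eta n/2$ points. Let $s$ be the greatest height in the interior, so $s>t_0$. For $u\ge s$, let $V(u)$ be the valley at height $u$ containing the interior. Since $1+\xi<(1-\xi)^{-d}$, we have $V((1+\xi)s)\subset[a,b]$.

If $s\ge t_1$, then $V(s)$ meets, and hence contains, the large valley at height $t_1$. The interior would then have at least $(1-5\eta/8-o(1))n$ points, which is too many. Thus $s<t_1$.

The gain from $V(s)$ to $V((1+\xi)s)$ is the number of positions in the two areas with heights in $(s,(1+\xi)s]$. In each area these positions are consecutive, and only the last can be steep. Therefore
$$|V((1+\xi)s)|-|V(s)|\le2k+2.\tag{3}$$

*Case (a).* Fix a finite set of regular heights that has two elements in $(s,(1+\xi)s)$ for every $s\in[t_0,t_1]$. By Theorem 1 and (1), there is $c>0$ such that w.h.p. every valley with at least $\eta n/2$ points gains $cn$ points between any two of these heights. This contradicts (3).

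*Case (b).* Fix a finite grid of regular heights covering $[t_0,t_1]$, in which consecutive $u<u'$ satisfy $u'\le2u$ and $\bar w(u')-\bar w(u)<\eta/8$. At each $u$, choose finitely many clusters of total width at least $\bar w(u)-\eta/8$.

Let $u\le s<u'$. The chosen valleys at height $u$, and $V(s)$, consist of points that are $M$-large at height $u'$. For large $M$ there are at most $n(\bar w(u)+\eta/4)$ such points. Since $|V(s)|\ge\eta n/2$, the valley $V(s)$ meets a chosen $V_C$ and so contains it. Lemma 7 now contradicts (3). ∎

**Remark 2.** For Definition 5, the condition on $\xi$ in (b) is sharp up to the factor $\log n$. Between any fixed heights $t<t'$, the $n$ values $\log H_i$ leave a gap of length at least $\log(t'/t)/(n+1)$. If $n\xi\to0$, every valley with at least three points at the bottom of this gap is eventually a $\xi$-cluster. The steepness test then admits all wide valleys at a dense set of heights.

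## 7. Shape of the Plot

Theorem 1 gives the width of a valley but does not say on which side it grows. Let $s<t$ be regular, and let $C'\subset C$ be clusters at these heights. Assume that $C$ contains exactly one $u$-cluster for each $u\in[s,t]$. Let $\Delta$ be the number of points of $V_C$ that precede $V_{C'}$. This is the width of the left wall between the two heights.

**Theorem 3 (Left walls).**

(a) If $k$ is fixed, then $\Delta/n\le\theta(\lambda_*)\,\mathcal F(C\setminus C')+o_P(1)$. When $d=2$ we have $\theta(\lambda_*)=0$, so $\Delta=o_P(n)$.

(b) Suppose that $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$, that $f$ is $C^1$, and that $\nabla f\ne0$ on $\{1/t\le f\le1/s\}$. Then w.h.p. $\Delta=O(n\log n/k)$.

*Proof.* (a) Take regular heights $s=t_0<\dots<t_J=t$ with consecutive ratios at most $1+\gamma$. Let $C_j$ be the $t_j$-cluster in $C$, and consider the points of $V_{C_{j+1}}$ that precede $V_{C_j}$.

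By Lemma 6, $o_P(n)$ of them lie in $C_j$. By Theorem 1, $o_P(n)$ lie outside $C_{j+1}$. On $C_{j+1}\setminus C_j$ we have $t_jf\le\lambda_*$, so Lemma 3 bounds the rest by
$$n\,\theta((1+\gamma)\lambda_*)\,\mathcal F(C_{j+1}\setminus C_j)+o_P(n).$$
Sum over $j$ and let $\gamma\to0$. The function $\theta$ is right-continuous, being a decreasing limit of the continuous nondecreasing functions $\theta^M$. This gives the bound. The planar statement is proved in Appendix E.

(b) Put $r=(k/n)^{1/d}$ and $f_k(x)=k/(nv_dr_k(x)^d)$. The hypothesis on $k$ says that $\sqrt{\log n/k}=o(r)$. The average of $f$ over a ball of radius $O(r)$ is within $o(r)$ of its central value, uniformly on compact sets. Bernstein's inequality and a union bound therefore give $f_k=f+o(r)$ w.h.p., uniformly over sample points with $f\ge1/(2t)$.

Choose $t'>t$ and $\gamma>0$ so that $t'<2t$, $\nabla f\neq0$ on $\{1/t'\le f\le1/s+2\gamma\}$, and $C$ is the only $t$-cluster in $C^{t'}$. This is possible because $1/t$ is a regular value of $f$, so there are finitely many $t$-clusters. By Lemma 4, $V_C\subset C^{t'}$ w.h.p.

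While $V_C$ is being processed, let $z$ be its processed point with the least $r_k$. Suppose $f_k(z)\le1/s+\gamma$. Then $B(z,r_k(z))$ contains a ball of radius $r_k(z)/4$ on which $f\ge f(z)+cr$. By a covering argument, w.h.p. every such ball contains a sample point $y$ of index at most $m:=An\log n/k$, for a large constant $A$.

We have $r_k(y)<r_k(z)$, so $y\in G_C$ and $y$ is unprocessed. Its reachability is at most $r_k(z)$. No unprocessed point has a smaller reachability than $r_k(z)$, since points before $V_C$ offer only values above $\rho(t)$. By the tie-breaking rule, the next point processed has index at most $m$.

So within $m+1$ steps we have $f_k(z)>1/s+\gamma$, and $z$ lies in a fixed compact subset of $C'$. Because $k\gg\log n$, w.h.p. all cells meeting any fixed connected compact subset of $C'$ are nonempty and contain only cores at height $s$. These cores form part of one component, which is $G_{C'}$ by Lemma 5 once the subset has positive mass. Thus $z\in G_{C'}$, and $V_{C'}$ has begun. ∎

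**Corollary 1 (Limit curve).** Suppose that every nonempty $U_t$ is connected and that $f$ has no flat parts. Suppose also that one of the following holds:

- $k$ is fixed and $\theta(\lambda_*)=0$, as is the case when $d=2$.
- $k$ is as in Theorem 3(b), $f$ is $C^1$, and $\nabla f\ne0$ on $\{0<f<\max f\}$.

Then for all $0<a<b<1$,
$$\max_{an\le i\le bn}H_i\ \longrightarrow\ \bar w^{-1}(b)\quad\text{in probability}.$$

*Proof.* The function $\bar w$ is continuous, strictly increasing where positive, and tends to one. By Theorem 3, the wide valleys at any two heights $t<t_1$ start within $o_P(n)$ positions of each other. The higher one starts by position $(1-\bar w(t_1))n+o_P(n)$. Letting $t_1\to\infty$, the wide valley at height $t$ runs from position $o_P(n)$ to position $n\bar w(t)+o_P(n)$.

If $\bar w(t)>b$, all heights in the window $[an,bn]$ are thus at most $t$ w.h.p. If $a<\bar w(t)<b$, the position following this valley lies in the window and has height above $t$. ∎

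## 8. Conclusion

For every $\text{minPts}=o(n)$, the wide valleys of the reachability plot identify the density clusters. The $\xi$-method nevertheless fails to extract them for any fixed $\xi$. With constant minPts and no flat parts, it fails whenever $\xi\gg(\log n)/n$. These results hold in every dimension $d\ge2$.

Our description of the shape of the plot is less complete. For fixed $k$ and $d\ge3$, the bound on the left walls involves $\theta(\lambda_*)$, which we have not shown to vanish. Theorem 3 also omits intermediate growth rates of $k$, and we do not determine the order in which sibling valleys are visited.

# Appendix

## A. Proof of Separation

**Lemma 8.** Let $k$ be fixed and $\lambda<\lambda_*$. In a Poisson process of level $\lambda$, let $A_L$ be the event that a path of cores joins $B(0,1)$ to the complement of $B(0,L)$. Then $g_L(\lambda):=\mathbb P(A_L)$ decays exponentially in $L$.

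*Proof.* We use two published results.

The first is the inequality of O'Donnell et al. (2005), in the form used by Duminil-Copin et al. (2019b). Suppose an algorithm determines an event $A$ by adaptively reading independent coordinates, and reads coordinate $q$ with probability $\delta_q$. Let $I_q$ be the probability that resampling $q$ changes whether $A$ occurs. Then $\mathbb P(A)(1-\mathbb P(A))\le\sum_q\delta_qI_q$.

The second is Lemma 3.1 of Duminil-Copin et al. (2019a). Suppose a convergent sequence of increasing differentiable functions from a compact interval to $[0,1]$ satisfies
$$g_L'\ge\frac{cL}{\sum_{i<L}g_i}\,g_L.\tag{4}$$
Then the interval contains a threshold below which $g_L$ decays exponentially and above which $\lim_Lg_L>0$.

Since $\lim_L g_L=0$ below $\lambda_*$, it suffices to prove (4) on $[\lambda/2,\lambda_*]$, with $g_0:=1$. The coordinates are the restrictions of the process $\omega$ to the cells meeting $B(0,L+3)$.

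For $1\le j\le L$, we can determine $A_L$ by exploring, within $B(0,L+1)$, all components that come within distance $1$ of the sphere of radius $j$. A cell is read only if it is within distance $2$ of that sphere or of an explored core. A cell at distance $\ell$ from the sphere is thus read with probability $O(g_{\lfloor\ell-O(1)\rfloor_+})$. Also $1-g_L\ge\mathbb P(\omega\cap B(0,1)=\emptyset)\ge c$. Averaging over $j$ gives
$$g_L\le O(1)\,\frac{\sum_{i<L}g_i}{L}\sum_qI_q.$$

Suppose that $\omega\notin A_L$ and that resampling $q$ produces a path. The vertices of this path farther than $1$ from $q$ are cores of $\omega$. Filling all cells within distance $2$ of $q$ supplies connected cores that replace its other vertices, including an endpoint if necessary. So filling these cells makes $A_L$ occur.

One of the boundedly many filling steps must switch the event on. By Lemma 2,
$$I_q\le O(1)\int_{q+B(0,3)}\mathbb P(\omega\notin A_L,\ \omega+x\in A_L)\,dx.$$
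Russo's formula now gives $\sum_qI_q=O(g_L')$, which proves (4). ∎

*Proof of Lemma 4.* On $\partial C'$ we have $tf=\lambda_*t/t'$. So for some $a>0$, the function $tf$ is bounded by a constant less than $\lambda_*$ on the $3a$-neighborhood of $\partial C'$. A component violating the lemma contains a path of diameter at least $a$ in the $2a$-neighborhood. By (F1), we may replace the sample there by a Poisson process of a level below $\lambda_*$.

For fixed $k$, Lemma 8 bounds the probability of such a path by $O(\rho^{-d}e^{-ca/\rho})$, which tends to zero.

For $k\to\infty$, a cell contains a core with probability $O(ke^{-ck})=o(1)$, and these events have bounded range of dependence. Counting self-avoiding chains of cells with bounded steps gives the same bound. ∎

## B. Proof of Connectedness

Choose a compact set $K\subset C$ of positive volume with $\mathcal F(C\setminus K)$ small. Choose a connected open set $W\supset K$ with $\overline W\subset C$. We apply (F4) to a compact subset of $W$ slightly larger than $K$.

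Suppose first that $k\to\infty$. By (F1), the sample contains a Poisson process of level greater than one near $\overline W$. With probability tending to one, a given cell is nonempty and all its points are cores. By (F4) and Markov's inequality, one component meets all but an $o_P(1)$ fraction of the cells meeting $K$. By (F3), it is within $\rho$ of all but $o_P(n)$ sample points of $K$. Letting $K\uparrow C$ proves the lemma in this case.

Now fix $k$ and use $\rho$ as the unit of length. Choose $\varepsilon>0$ and $\lambda>\lambda_*$ with $tf-3\varepsilon\ge\lambda$ on a neighborhood of $\overline W$. On that neighborhood the sample contains, w.h.p., independent Poisson processes $\omega,\sigma,\sigma'$ of levels $tf-3\varepsilon$, $\varepsilon$ and $\varepsilon$.

Given $L$, call a component *spread* if its $dL$-neighborhood covers more than two thirds of the volume of $K$.

**Claim.** For every $\eta>0$ there is $L$ such that the following holds for large $n$ and every $x$ within distance $1$ of $K$. With probability at most $3\eta$, the point $x$ lies in a component of $\omega+x$ of diameter at least $L$, but in no spread component of $\omega+\sigma+x$.

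*Proof of the claim.* We use the dynamic renormalization of Grimmett and Marstrand (1990), simplified by rotation invariance.

Take the lattice $x+L\mathbb Z^d$ in $W$. For each site $v$, extract from $\sigma$ two *sprinkles* on $B(v,4L)$. These are independent Poisson processes of level $\varepsilon/(2\cdot9^d)$, which does not depend on $L$.

Let $\mathcal A$ be the component of $x$ formed by $\omega+x$ and the sprinkles used so far. Breadth-first search finds it by inspecting $\omega$ only on $E:=\mathcal A+B(0,2)$. So, given the past, $\omega$ is still Poisson outside $E$. We may assume that initially $\mathcal A$ has diameter at least $L$.

Say that a site is *reached* if $\mathcal A$ comes within $L/8$ of it. Let $u$ be reached and let $v$ be an untested neighbor. For any given $\beta>0$, we show that the two sprinkles of $v$ make $v$ reached with conditional probability at least $1-3\beta$. We will choose constants $J$, $m$ and $L$, in that order.

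*First sprinkle.* The component $\mathcal A$ crosses from $B(u,L/8)$ to the complement of $B(u,L/4)$. It therefore has $\Omega(L/m)$ points $z\in B(u,L/4)$ whose balls $B(z,m+1)$ are disjoint. Independently for each $z$, with probability bounded below in terms of $m$, the sprinkle makes all cells meeting $B(z,m)$ full. For large $L$ this happens for some $z$ with probability at least $1-\beta$. After updating $\mathcal A$, we have $B(z,m)\subset E$.

*An unconditional estimate.* Let $T=B(v,L/10)$. Consider a level-$\lambda$ process on $B(z,2L)$ and the increasing event that a core path joins $B(z,m)$ to $T$.

We have $3L/4\le|z-v|\le5L/4$. So a bounded number $c_d$ of rotations of $T$ about $z$ cover the unit neighborhood of the sphere about $z$ through $v$. An infinite component meeting $B(z,m)$ forces one of the rotated events. By Harris–FKG, our event fails with probability at most
$$p_m:=\mathbb P_\lambda\big(B(0,m)\text{ meets no infinite component}\big)^{1/c_d}.$$
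This bound does not depend on $L$ and tends to zero as $m\to\infty$.

*Many contacts.* If $\operatorname{dist}(E,T)\le1$, then $v$ is already reached. Otherwise, let $\omega_0$ be the restriction of $\omega$ to $B(z,2L)\setminus E$. Let $\Gamma$ be the union of its components that meet $T$, and put
$$Z:=\{y\in\Gamma:\operatorname{dist}(y,E)\le2\}.$$

Complete $\omega_0$ by an independent level-$\lambda$ process on $E\cap B(z,2L)$. Suppose the completion has no point in $Z+B(0,2)$. Then every core in $T$ is a core of $\omega_0$, and so is every core adjacent to a point of $\Gamma$. Hence no core path joins $T$ to $B(z,m)\subset E$. Conditionally on the past, it follows that
$$\mathbb E\exp\Big(-\frac{k\lambda}{v_d}\operatorname{vol}\big(Z+B(0,2)\big)\Big)\le p_m.$$
Thus, for any $J$ and all large $m$, with probability at least $1-\beta$ the set $Z$ contains $J$ points at mutual distance at least $20$.

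*Second sprinkle.* Each such point $y$ is within distance $4$ of $\mathcal A$. If the sprinkle makes all cells meeting $B(y,4)$ full, then $\mathcal A$ is joined to $T$. These $J$ events are independent, with probability bounded below independently of $J$, $m$ and $L$. For large $J$, one occurs with probability at least $1-\beta$. The sets $\Gamma$ and $Z$ serve only in this estimate, and we reveal only the updated region $E$.

Test sites one at a time, starting from $x$, each time choosing an untested neighbor of a successful site. The successful sites dominate the cluster of $x$ in independent site percolation with parameter $1-3\beta$. By (F4), for small $\beta$, each given point of $K$ ends within $dL$ of $\mathcal A$ with probability at least $1-\eta$. Markov's inequality proves the claim. ∎

Any two spread components of $\omega+\sigma$ are both within $dL$ of a common third of $K$. So they both meet $\Omega(n)$ well-separated balls of radius $dL$. With probability $1-e^{-\Omega(n)}$, the process $\sigma'$ makes all cells meeting one of these balls full. There are $O(n^2)$ pairs, so w.h.p. all spread components lie in a single component $G$ of the sample.

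By (F2), the number of points of $\omega\cap K$ that are $L$-large in $\omega$ is at least
$$n\int_K(f-3\varepsilon/t)\,\theta(tf-3\varepsilon)-o_P(n).$$
Each is in $N(G)$ unless it is within distance $1$ of a core of the exceptional kind described in the claim. By the Mecke formula and Markov's inequality, there are at most $\sqrt\eta\,n$ exceptional cores with probability at least $1-3\sqrt\eta$. By (F3), they have $O(\eta^{1/4}n)$ neighbors.

Let $\eta\to0$, then $\varepsilon\to0$ using regularity, and finally $K\uparrow C$. This proves Lemma 5. ∎

## C. Proof of the Bound on Early Points

If $k\to\infty$, all but $o_P(n)$ points of $C$ are cores and lie in $N(G_C)$. They therefore lie in $G_C$, and Lemma 6 follows.

Now fix $k$. The underlying idea, that an invasion cannot keep passing close to a supercritical cluster without entering it, appears in Chayes et al. (1985) and Häggström et al. (1999). Here we must also handle ties and the effect of added points on core distances.

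Represent sample indices by i.i.d. uniform marks in $(0,1)$, with smaller marks having priority. Fix a compact set $K\subset C$. For a cell $q$ meeting $K$, let $Q$ be the cube of $(2m+1)^d$ cells centered at $q$. Call a point *exposed* if it lies in a ball $B(z,r_k(z))$ that meets $Q$, for some point $z$ of the configuration. For a component $G$, consider the following conditions.

1. $G$ has at least $\delta n$ points and meets $Q$.
2. Every other component within $2\rho$ of $Q$ has diameter less than $M\rho$.
3. Every exposed point has mark at least $\kappa$.

**Most cells satisfy these conditions with $G=G_C$.** Lemma 5 and (F3) give $|G_C|\ge\delta n$ w.h.p. for some $\delta>0$.

Since $tf$ is bounded away from $\lambda_*$ on $K$, we can choose $m$ so that $Q$ contains an $M$-large core with limiting probability close to one, whatever $M$ is. Next choose $M$ by (2), so that only a small fraction of the cubes $Q$ are within $2\rho$ of an $M$-large core outside $G_C$. This handles conditions 1 and 2.

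For condition 3 we use the cone argument of Stone (1977). Enclose $Q$ in a ball $B(x,a)$ with $a=O(m\rho)$, and cover space by boundedly many cones with apex $x$ and angular diameter at most $\pi/6$. If $z,z'$ lie in one cone and $4a<|z'-x|\le|z-x|$, then
$$|z-z'|\le|z-x|-|z'-x|/4<|z-x|-a.$$
So, outside $B(x,4a)$, only the $k$ points of each cone nearest to $x$ can have a ball $B(z,r_k(z))$ meeting $Q$. The expected number of exposed points is thus bounded in terms of $m$. Marks are independent of positions, so a small $\kappa$ makes condition 3 fail for only a small expected fraction of cells.

Call $q$ a *witness* if some $G$ satisfies conditions 1–3 and a point of $q$ is processed before every point of $G$. By (F3), and since $K$ is arbitrary, it suffices to show that there are $o_P(n)$ witnesses.

**Filling a witness.** Work with a marked Poisson process $\omega$ of intensity $nf$. Obtain $\omega^q$ by filling $Q$ with points whose marks lie in $(0,\kappa)$. By Lemma 2, the law of $\omega^q$ is at most $A$ times that of $\omega$, where $A$ does not depend on $n$ or $q$.

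Let $q$ be a witness, and run OPTICS on both configurations. We claim that when the runs first differ, the run on $\omega^q$ takes an added point. This is clear at the first step.

At a later step, suppose it takes an old point $y$ instead. Reachabilities can only have decreased, so that of $y$ must have decreased strictly. Its new reachability is then $\max\{r_k'(z),|z-y|\}$ for a processed point $z$ whose new core distance satisfies $r_k'(z)<r_k(z)$, and $|z-y|<r_k(z)$.

The ball $B(z,r_k'(z))$ contains an added point $y'$, whose reachability is at most that of $y$. Moreover $y$ is exposed, so $y'$ has the smaller mark. Then $y'$ would be preferred to $y$, a contradiction.

In $\omega^q$, the set $G$ and all points of $Q$ lie in one component $G'$. New cores lie within $\rho$ of $Q$. By condition 2, $G'\setminus G$ therefore lies within $(M+2)\rho$ of $Q$.

The new run either follows the old one as far as the early point of $q$, or takes an added point first. In both cases it enters $G'$ before processing any point of $G$. Hence $\omega^q$ satisfies the event

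$E_q$: some component with at least $\delta n$ points has its first processed point within $(M+2)\rho$ of $Q$.

A configuration $\omega$ has at most $|\omega|/(\delta n)$ components of that size, and each accounts for boundedly many of the events $E_q$. So
$$\sum_q\mathbb P(q\text{ is a witness})\le A\sum_q\mathbb P(E_q)=O(1).$$
Finally, condition on $|\omega|=n$, an event of probability of order $n^{-1/2}$. The expected number of witnesses in the sample is $O(\sqrt n)$, which proves Lemma 6. ∎

## D. Proof of Steady Growth

Use $\rho(u)$ as the unit of length. A *hole* is a cube $Q$ made of cells, with a fixed side length of at least $10$. Its *wall* consists of the other cells within distance $3$ of it, and is connected because $d\ge2$. Place $\Omega(n)$ holes with disjoint walls in a fixed closed ball inside $C$. A hole is *active* if it contains exactly one sample point and its wall is full.

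**Many active walls belong to $G_C$.** At a level above $\lambda_*$, an infinite component meets $Q$ with positive probability. Follow an infinite path in it beyond its last visit to the unit neighborhood of $Q$. This shows that, with positive probability, the process outside $Q$ has an infinite component meeting the wall.

By Harris–FKG, with positive probability the wall is also full. Both events are independent of the process in $Q$. So by (F2) there is $c>0$, independent of $M$, such that w.h.p. $2cn$ holes are active and have $M$-large wall points. By (2), w.h.p. at least $cn$ of these walls belong to $G_C$.

**When a lone point joins the valley.** Let $y\neq o_1$ be the point in such a hole, and let $D(y)$ be its distance to the rest of the sample. For any $z$ beyond the wall, the segment from $z$ to $y$ crosses a full wall cell all of whose points are strictly closer to $z$ than $y$ is. From $z$, these points have strictly smaller reachability than $y$. Hence $y$ is processed after some point of its wall, and so after the first point of $G_C$.

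By Lemma 1, for $r\in[1,2]$, the valley at radius $r$ containing $V_C$ contains $y$ exactly when $D(y)\le r$.

**The values $D(y)$ leave no long gap.** Condition on everything except the position of each lone point within its active hole. This determines which walls share a component at radius $1$, because a lone point's neighbors are already connected cores. The positions are independent, with densities comparable to the uniform density.

The function $D$ is $1$-Lipschitz on the hole, at least $5$ at its center, and at most $1/2$ on its boundary. Integrating along rays from the center gives
$$\mathbb P\big(r<D(y)\le r'\big)\ge c'(r'-r)\qquad(1\le r<r'\le2).$$

Divide $[1,2]$ into equal intervals of length between $\xi/(8d)$ and $\xi/(4d)$. For a component with at least $cn$ active walls, the expected number of values $D(y)$ in each interval is $\Omega(n\xi)\gg\log n$. Apply the Chernoff bound and a union bound over the $O(1/\xi)$ intervals and at most $n$ components. W.h.p. every interval receives more than $2k+3$ values from each such component.

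For $s\in[u,2u]$, the heights from $s$ to $(1+\xi)s$ correspond to a range of radii in $[1,2]$ of length at least $\xi/(2d)$. This range contains one of the intervals. Discarding $o_1$ if necessary proves Lemma 7. ∎

## E. The Planar Case

We show that $\theta(\lambda_*)=0$ for $d=2$ and fixed $k$, by the usual finite-size argument. We use Theorem 1 of Köhler-Schindler and Tassion (2023). It provides an increasing homeomorphism $\psi$ of $[0,1]$ with the following property. For any positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries, if a $2L\times6L$ rectangle is crossed the short way with probability $p$, then it is crossed the long way with probability at least $\psi(p)$.

Let $O$ be the union of the open discs of radius $1/2$ about the cores. Almost surely, its connected pieces correspond to the components. Apply the theorem to a fine square lattice, declaring an edge open when it lies in $O$, and let the mesh tend to zero. The same inequality then holds for crossings by $O$.

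Suppose $\theta(\lambda_*)>0$. At level $\lambda_*$, the set $O$ crosses the annulus $[-3L,3L]^2\setminus[-L,L]^2$ with probability tending to one as $L\to\infty$. Such a crossing traverses one of four $2L\times6L$ rectangles the short way. By Harris–FKG, the short crossing probability tends to one, and hence so does the long one.

For fixed $L$ the long crossing probability is continuous in the level. It can therefore be made arbitrarily close to one at some level $\lambda<\lambda_*$. Long crossings of overlapping horizontal and vertical rectangles form a percolation process with bounded range of dependence, which percolates by Liggett et al. (1997). This gives an infinite component at level $\lambda$, contradicting the definition of $\lambda_*$. ∎
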